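\documentclass[11pt]{article}
\usepackage[a4paper,margin=20mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype,hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}

\title{Chi-Squared Mutual Information on Arbitrary Graphs:\\
Subadditivity for Asymmetric Channels of Moderate Skewness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Independent uniform signs are placed on the vertices of a finite graph,
and the product of the two signs on each edge is observed through a
binary-input channel. Abbe and Boix-Adser\`a showed that the
chi-squared mutual information between two vertices is subadditive over
the paths joining them if the channels are symmetric or the graph is
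series-parallel. Their results leave open asymmetric channels on general
graphs. We prove the inequality on every finite graph for channels whose
skewness, a parameter in $[-1,1]$, is at most $(\sqrt5-1)/2$ in absolute
value. For a pair of Bernoulli distributions, this means that the two
ordered chi-squared divergences differ by a factor of at most $2+\sqrt5$.
For arbitrary channels, we prove the inequality with the information of
each edge multiplied by $\sqrt5-1<1.237$, whereas independent percolation
requires a factor approaching~$2$. Whether the factor $1$ suffices for
all channels remains open. On simple graphs with weak channels of any
skewness, we obtain a percolation bound with the factor $1+\varepsilon$,
up to the probability of a large cluster. As an application, we bound
the overlap of every estimator in the two-community block model with
uniform labels and arbitrary connection probabilities. Under the
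skewness condition, the bound holds at every graph size whenever the
spectral radius of the matrix of edge informations is less than one.
\end{abstract}

\section{Introduction}
\label{section: introduction}

Can a network of noisy comparisons reveal more about two of its
vertices than the sum of what the paths between them reveal separately?

The question arises in synchronization, where relative signs are measured
along the edges of a graph, and in community detection, where a link
between two individuals is weak evidence about whether they belong to the
same group. The information carried by one path is an explicit product.
A negative answer therefore gives a computable converse bound on any graph.

Let $G=(V,\mathcal E)$ be a finite graph without loops; parallel edges are
allowed. Let $(X_w)_{w\in V}$ be independent and uniform on $\{-1,1\}$,
and set $X_e:=X_sX_w$ for an edge $e$ with endpoints $s$ and $w$. Given
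$X$, the observations $Y=(Y_e)_{e\in\mathcal E}$ are independent. The
probability mass function of $Y_e$ is $P_e$ if $X_e=1$ and $Q_e$ if
$X_e=-1$, on a finite or countably infinite alphabet. We assume that
$P_e$ and $Q_e$ are not mutually singular (see
Remark~\ref{remark: noiseless} for noiseless edges).
For $u\in V$ and $S\subseteq V\setminus\{u\}$, let
\begin{equation}
\label{eq: J}
 J(u,S):=I_{\chi^2}(X_u;X_S,Y)=\E\bigl[\E[X_u\mid X_S,Y]^2\bigr],
\end{equation}
where $I_{\chi^2}(U;Z):=\chi^2(P_{UZ}\|P_UP_Z)$. For $S=\{v\}$ we write
$J(u,v)$. Since $X_v$ is independent of $(X_uX_v,Y)$, we have
$J(u,v)=\E\bigl[\E[X_uX_v\mid Y]^2\bigr]$.

Two parameters of an edge will be used. Set $M_e:=\frac12(P_e+Q_e)$ and,
on the support of $M_e$, set $t_e:=(P_e-Q_e)/(P_e+Q_e)$, so that
$t_e(Y_e)=\E[X_e\mid Y_e]$. The \emph{information} and the
\emph{skewness} of $e$ are
\begin{equation}
\label{eq: I and theta}
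 I_e:=I_{\chi^2}(X_e;Y_e)=\sum_yM_e(y)\,t_e(y)^2,\qquad
 \theta_e:=\frac{\sum_yM_e(y)\,t_e(y)^3}{I_e(1-I_e)},
\end{equation}
with $\theta_e:=0$ if $I_e=0$. The skewness lies in $[-1,1]$. It
vanishes for symmetric channels and equals $\pm1$ for Z-channels.
For distinct Bernoulli distributions with parameters $p,q\in(0,1)$,
\begin{equation}
\label{eq: Bernoulli}
 I_e=\frac{(p-q)^2}{(p+q)(2-p-q)}=\frac{AB}{2A+2B+AB},\qquad
 \theta_e=\frac{A-B}{A+B},
\end{equation}
where $A=\chi^2(P_e\|Q_e)$ and $B=\chi^2(Q_e\|P_e)$; see
Lemma~\ref{lemma: reference}. Here the skewness measures the imbalance
between the two ordered chi-squared divergences.

Let $\Pi(u,S)$ be the set of paths that start at $u$, repeat no vertex,
and meet $S$ exactly at their last vertex. \emph{Subadditivity over
paths} is the inequality
\begin{equation}
\label{eq: subadditivity}
 J(u,S)\leq\sum_{\pi\in\Pi(u,S)}\ \prod_{e\in\pi}I_e.
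\end{equation}

\paragraph{Related bounds.}
Evans, Kenyon, Peres, and Schulman~\cite{EKPS} proved the subadditivity
of mutual information for broadcasting on trees through binary symmetric
channels, and they asked for an extension to graphs with cycles.
Abbe and Boix-Adser\`a~\cite{AB-percolation} showed that, for symmetric
channels, $J(u,S)$ is at most the probability that $u$ is connected to
$S$ when each edge is opened independently with probability $I_e$. The
union bound then gives~\eqref{eq: subadditivity}.
In~\cite{AB-subadditivity}, they proved~\eqref{eq: subadditivity} between
two vertices for arbitrary channels on series-parallel graphs. Neither
result covers the sparse stochastic block model, whose graph of
observations is complete and whose channels are asymmetric.

For arbitrary graphs and channels, Polyanskiy and Wu~\cite{PW} bound the
Shannon mutual information by a percolation probability in which $I_e$
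is replaced by the contraction coefficient
\[
 \eta_e=\sup_{0<\lambda<1}\lambda(1-\lambda)
 \sum_y\frac{(P_e(y)-Q_e(y))^2}{(1-\lambda)P_e(y)+\lambda Q_e(y)}.
\]
The value at $\lambda=\frac12$ is $I_e$, and $\eta_e/I_e$ can be
arbitrarily close to $2$. For the block model with connection
probabilities $a/n$ and $b/n$, this method rules out recovery when
$(\sqrt a-\sqrt b)^2<1$. The true threshold is the Kesten--Stigum value
$(a-b)^2=2(a+b)$~\cite{Massoulie,MNS,MNS2}, for which the converse of
Mossel, Neeman, and Sly~\cite{MNS} uses a coupling with a random tree.

Sason~\cite[Lemma~1]{Sason} recently bounded the sum in the last display
sharply in terms of $\chi^2(P_e\|Q_e)$ and $\chi^2(Q_e\|P_e)$, and he
deduced the largest relative entropy compatible with these two values.
At $\lambda=\frac12$, his lemma says that the expression for $I_e$ in
terms of $A$ and $B$ in~\eqref{eq: Bernoulli} is an upper bound for every
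channel. Corollary~\ref{corollary: ordered} below extends that case from
one edge to an arbitrary graph when $A$ and $B$ are within a factor of
$2+\sqrt5$.

\paragraph{Main results.}
Set
\[
 \tau_0:=\frac{\sqrt5-1}{2}\approx0.618,\qquad
 k_e:=\max\bigl\{1,\ \tau_0(1+|\theta_e|)\bigr\}\leq\sqrt5-1.
\]
Proposition~\ref{proposition: main} shows that, for every finite graph
and all channels,
\begin{equation}
\label{eq: main}
 J(u,S)\leq\sum_{\pi\in\Pi(u,S)}\ \prod_{e\in\pi}k_eI_e.
\end{equation}
In particular, \eqref{eq: subadditivity} holds on every finite graph if
$|\theta_e|\leq\tau_0$ for all $e$. There is no assumption on the
degrees, on the cycles, or on the sizes of the $I_e$. The condition
covers all symmetric channels, all channels whose likelihood ratio lies
in $[\sqrt5-2,\sqrt5+2]$, and all Bernoulli pairs for which $A/B$ lies in
this interval. For each such channel, we deduce that no graph of maximum
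degree $d$ supports long-range reconstruction below the threshold
$(d-1)I_e=1$, and that trees attain this threshold.

We do not prove~\eqref{eq: subadditivity} for
$\tau_0<|\theta_e|\leq1$. In that range, \eqref{eq: main} reduces the
worst-case factor per edge from $2$ to $\sqrt5-1$. On simple graphs with
all $I_e\leq\delta\leq\frac12$,
Proposition~\ref{proposition: weak} reduces it to $1+\varepsilon$ for
every skewness, at the cost of the probability that a percolation cluster
has more than $\varepsilon^2/(16\delta)$ vertices.

The proof constructs a random variable with the same conditional mean as
$X_u$ and bounds its second moment. This principle underlies the Bayesian
bounds of Weinstein and Weiss~\cite{WW} and the dual certificates of Sohn
and Wein~\cite{SohnWein} for low-degree estimators. Here the variable is
built from a cluster exploration, and its second moment is dominated by a
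quadratic form whose weights are ferromagnetic Ising partition functions.
An inequality for a single edge then bounds this form by the success
probability of a dependent percolation process.

Section~\ref{section: percolation} explains why independent percolation
cannot give~\eqref{eq: subadditivity} for general asymmetric channels.
Section~\ref{section: upper bound} contains the upper bound, its
attainability, and its refinement for weak channels.
Section~\ref{section: block model} treats community detection.

\section{The limitation of independent percolation for asymmetric channels}
\label{section: percolation}

The percolation bound of~\cite{AB-percolation} fails for some channel of
any given nonzero skewness. The following calculation quantifies the
failure.

\begin{proposition}
\label{proposition: parallel}
Let $I\in(0,1)$ and $\theta\in[-1,1]$. There is a channel with
information $I$ and skewness $\theta$ such that, on $k$ parallel edges
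between $u$ and $v$,
\begin{equation}
\label{eq: parallel}
 1-J(u,v)=\frac{2(1-I)^k}{(1+\theta I)^k+(1-\theta I)^k}.
\end{equation}
If, for every $k$, $J(u,v)$ is at most the probability that $u$ and $v$
are connected when the edges are opened independently with probability
$\eta$, then $\eta\geq(1+|\theta|)I/(1+|\theta|I)$.
\end{proposition}

\begin{proof}
Let the channel erase the input $x$ with probability
$\epsilon_x:=(1-I)/(1+\theta Ix)$ and reveal it otherwise. Then $t^2=1$
except at the erasure symbol, where $t=-\theta I$. Hence
\[
 \sum_yM(1-t^2)=\frac{2\epsilon_1\epsilon_{-1}}{\epsilon_1+\epsilon_{-1}}=1-I,
 \qquad \sum_yMt(1-t^2)=-\theta I(1-I).
\]
Since $\sum_yMt=0$, the parameters are $I$ and $\theta$. Together, $k$
parallel edges act as one channel of the same form with erasure
probabilities $\epsilon_x^k$. The first equality above then
gives~\eqref{eq: parallel}. For the last assertion, take $k$-th roots in
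$1-J(u,v)\geq(1-\eta)^k$ and let $k\to\infty$.
\end{proof}

\begin{remark}
{\em As $I\to0^+$, independent percolation loses a factor of at least
$1+|\theta|$ per edge for these channels. For $k=2$,
\eqref{eq: parallel} gives $J(u,v)=2I-(1-\theta^2)I^2+O(I^3)$. Skewness
thus consumes part of the slack in the union bound, and a proof
of~\eqref{eq: subadditivity} has to keep track of that slack.}
\end{remark}

\section{An attainable upper bound on the chi-squared mutual information}
\label{section: upper bound}

Section~\ref{subsection: bound} states and proves the bound.
Section~\ref{subsection: attainability} shows that it is sharp when the
skewness is at most $\tau_0$ in absolute value.
Section~\ref{subsection: weak} adapts the argument to weak channels of
arbitrary skewness.

\subsection{Upper bound expressed as a sum over paths}
\label{subsection: bound}

\begin{proposition}
\label{proposition: main}
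For each edge $e$ of a finite graph, let $R_e$ be a probability mass
function for which $a_e:=\chi^2(R_e\|P_e)$ and $b_e:=\chi^2(R_e\|Q_e)$
are finite, and let
$c_e:=\max\{\frac12(a_e+b_e),\,\tau_0a_e,\,\tau_0b_e\}$.
Then, for all $u\in V$ and $S\subseteq V\setminus\{u\}$,
\begin{equation}
\label{eq: general}
 J(u,S)\leq\sum_{\pi\in\Pi(u,S)}\ \prod_{e\in\pi}\frac{c_e}{1+c_e}.
\end{equation}
In particular:
\begin{enumerate}
\item Inequality~\eqref{eq: main} holds for arbitrary channels.
\item Inequality~\eqref{eq: subadditivity} holds if
$|\theta_e|\leq\tau_0$ for every edge $e$.
\end{enumerate}
\end{proposition}

The proof occupies the end of this subsection. We first record a
consequence that involves only the ordered chi-squared divergences.

\begin{corollary}
\label{corollary: ordered}
For each edge $e$, let $0<B_e\leq A_e<\infty$, and suppose that one of
$\chi^2(P_e\|Q_e)$ and $\chi^2(Q_e\|P_e)$ is at most $A_e$ and the other
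is at most $B_e$. Then~\eqref{eq: general} holds with
\[
 c_e=\begin{cases}
 \dfrac{A_eB_e}{2(A_e+B_e)}, & A_e\leq(2+\sqrt5)B_e,\\[12pt]
 \dfrac{\tau_0A_eB_e}{\bigl(\sqrt{A_e}+\tau_0^{3/2}\sqrt{B_e}\bigr)^2},
 & A_e>(2+\sqrt5)B_e.
 \end{cases}
\]
If the first case applies to every edge, then
\begin{equation}
\label{eq: ordered}
 J(u,S)\leq\sum_{\pi\in\Pi(u,S)}\ \prod_{e\in\pi}
 \frac{A_eB_e}{2A_e+2B_e+A_eB_e}.
\end{equation}
\end{corollary}

\begin{proof}
Omit the subscript. By symmetry, assume that $\chi^2(P\|Q)\leq A$ and
$\chi^2(Q\|P)\leq B$. For $R=(1-s)P+sQ$, we have $a\leq s^2B$ and
$b\leq(1-s)^2A$. If $a\geq b$, the maximum that defines $c$ equals
$\frac12(a+b)$ exactly when $a\leq\tau_0^{-3}b$, and
$\tau_0^{-3}=2+\sqrt5$. In the first case, take $s=A/(A+B)$, so that the
two upper bounds have ratio $A/B$. In the second case, take
$s=\sqrt A/(\sqrt A+\tau_0^{3/2}\sqrt B)$, so that their ratio is
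$\tau_0^{-3}$. The claim follows because the right-hand side
of~\eqref{eq: general} is nondecreasing in each $a_e$ and $b_e$.
\end{proof}

\begin{remark}
\label{remark: noiseless}
{\em An edge with mutually singular $P_e$ and $Q_e$ can be included in
all these sums with weight $1$. To see this, erase its output with
probability $\epsilon$, which gives a channel with $I_e=1-\epsilon$ and
$\theta_e=0$, and let $\epsilon\to0^+$.}
\end{remark}

\begin{example}
{\em Consider Bernoulli parameters $p,q\to0^+$ with $p/q=r$ fixed. For
a Bernoulli pair, $\eta_e=(\sqrt{p(1-q)}-\sqrt{q(1-p)})^2$.
Table~\ref{table} compares the limiting edge weights, each divided by
$I_e$. A value of $1$ is best possible.

\begin{table}[hbt]
\centering
\caption{Edge weights relative to $I_e$ for sparse Bernoulli channels.}
\label{table}
\vspace{6pt}
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
$r$ & $2$ & $4$ & $9$ & $25$ & $100$ & $\to\infty$\\ \hline
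Contraction coefficient~\cite{PW}
 & $1.029$ & $1.111$ & $1.250$ & $1.444$ & $1.669$ & $2$\\ \hline
Corollary~\ref{corollary: ordered}
 & $\mathbf{1}$ & $\mathbf{1}$ & $\mathbf{1.017}$ & $\mathbf{1.068}$
 & $\mathbf{1.135}$ & $\mathbf{1.236}$\\ \hline
\end{tabular}
\end{table}}
\end{example}

The proof of Proposition~\ref{proposition: main} rests on five lemmata.
The first concerns a single edge, whose subscript we omit.

\begin{lemma}
\label{lemma: reference}
The probability mass function $R:=M(1-t^2)/(1-I)$ satisfies
\begin{equation}
\label{eq: reference}
 \chi^2(R\|P)=\frac{I(1+\theta)}{1-I},\qquad
 \chi^2(R\|Q)=\frac{I(1-\theta)}{1-I}.
\end{equation}
Moreover, $|\theta|\leq\sup_y|t(y)|\leq1$, and~\eqref{eq: Bernoulli}
holds for Bernoulli pairs.
\end{lemma}

\begin{proof}
We may assume that $I>0$. Let $\kappa:=\sum_yMt^3=\theta I(1-I)$.
Since $P=M(1+t)$ and $\sum_yMt=0$,
\[
 1+\chi^2(R\|P)=\frac{\sum_yM(1-t^2)(1-t)}{(1-I)^2}
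 =\frac{1-I+\kappa}{(1-I)^2}.
\]
This is the first equality in~\eqref{eq: reference}, and replacing $t$
by $-t$ gives the second. With $h:=\sup_y|t(y)|$,
\[
 0\leq\sum_yM\,(h\mp t)(t\pm I/h)^2=hI-I^2/h\mp\kappa,
\]
so $|\kappa|\leq hI(1-I)$.

For a Bernoulli pair, $A=(p-q)^2/(q(1-q))$ and $B=(p-q)^2/(p(1-p))$.
The formulas for $I$ follow from~\eqref{eq: I and theta} and the identity
$(p+q)(2-p-q)=2p(1-p)+2q(1-q)+(p-q)^2$. The two divergences
in~\eqref{eq: reference} are the variances of $t/(1-I)$ under $P$ and
under $Q$. Their ratio is therefore $p(1-p)/(q(1-q))=A/B$, which gives
the formula for $\theta$.
\end{proof}

The condition $|t|\leq\tau_0$ is equivalent to
$\sqrt5-2\leq P/Q\leq\sqrt5+2$. This justifies the examples listed in
Section~\ref{section: introduction}.

The other lemmata concern the following process. Fix $\tau\in(0,1)$,
fix $R_e,a_e,b_e$ as in Proposition~\ref{proposition: main}, and set
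\begin{equation}
\label{eq: c}
 c_e:=\max\left\{\frac{a_e+b_e}{2},\ \frac{a_e}{1+\tau},\
 \frac{b_e}{1+\tau}\right\}.
\end{equation}
For $\tau=\tau_0$ this agrees with the earlier definition, since
$1/(1+\tau_0)=\tau_0$.

\paragraph{The exploration.}
A state consists of a set $T$ of \emph{active} vertices, a set of
\emph{examined} edges, and a vector $m\in[0,1]^V$ that equals $1$ on $T$.
Initially $T=\{u\}$, no edge is examined, and $m_w=0$ for $w\ne u$.
If $T$ meets $S$, the exploration \emph{succeeds} and stops. Otherwise,
if every edge between $T$ and $V\setminus T$ has been examined, it
\emph{fails} and stops. In the remaining case, it examines the first
unexamined edge $e$ between $T$ and $V\setminus T$, in a fixed order of
the edges. Let $w$ be the inactive endpoint of $e$, and set
\begin{equation}
\label{eq: step}
 \mu:=m_w,\quad \rho:=1+\tau\mu,\quad \omega:=c_e\rho,\quad
 p:=\frac{\omega}{1+\omega},\quad \bar p:=1-p,\quad
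 \mu':=\mu+\frac{\omega\tau(1-\mu^2)}{1-\tau+\omega\rho}.
\end{equation}
With probability $p$, the edge is \emph{open}: the vertex $w$ is
activated through $e$, and $m_w$ becomes $1$. With probability $\bar p$,
the edge is \emph{closed}, and $m_w$ becomes $\mu'$. Since
$\tau(1+\mu)\leq\rho$, we have $\mu\leq\mu'<1$ whenever $\mu<1$. Thus
$m_w<1$ at every inactive vertex.

The possible histories form a finite binary tree. To each node of this
tree we attach a polynomial $r$ in variables $(z_e)_{e\in\mathcal E}$.
Let $r:=1$ at a successful leaf and $r:=0$ at a failed leaf. At a node
where $e$ is examined, let
\begin{equation}
\label{eq: recursion}
 r:=\bar p\,z_e\,r_0+(1-\bar p\,z_e)\,r_1,
\end{equation}
where $r_0$ and $r_1$ belong to the closed and the open child,
respectively. Each polynomial is multilinear and involves only edges that
are unexamined at its node. Let $r_*$ denote the polynomial at the root.
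Finally, define
\[
 Z_e:=\begin{cases}
 R_e(Y_e)/P_e(Y_e), & X_e=1,\\
 R_e(Y_e)/Q_e(Y_e), & X_e=-1.
 \end{cases}
\]
Given $X$, the $Z_e$ are independent and have mean $1$. The conditional
variance of $Z_e$ is $a_e$ if $X_e=1$ and $b_e$ if $X_e=-1$.

\begin{lemma}
\label{lemma: cut}
$J(u,S)\leq\E\bigl[r_*(Z)^2\bigr]$.
\end{lemma}

\begin{proof}
The polynomials $1-r$ also satisfy~\eqref{eq: recursion}. Hence
$1-r_*(Z)$ is a sum, over the failed leaves, of terms of the form
\[
 L=\prod_{e\text{ closed}}\bar p_eZ_e\ \prod_{e\text{ open}}(1-\bar p_eZ_e),
\]
where the constants $\bar p_e$ depend only on the leaf. Fix a failed leaf,
and let $T$ be its active set. Then $u\in T$ and $T\cap S=\emptyset$.
Every edge between $T$ and $V\setminus T$ is closed, because it has been
examined and an open edge has two active endpoints.

Consider $L(x,y)\,\Prob[X=x,Y=y]$ as a function of $(x,y)$, with value
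zero where the probability vanishes. Up to a constant, it is a product of
one factor per edge, and the factor of $e$ depends only on $(x_e,y_e)$.
For a closed edge this factor is $\bar p_eR_e(y_e)$, which does not
depend on $x_e$. The product is therefore unchanged when all the signs
in $T$ are reversed. This operation fixes $x_S$ and reverses $x_u$, so
$\E[X_uL\mid X_S,Y]=0$. Summing over the failed leaves gives
\[
 \E[X_u\mid X_S,Y]=\E[X_u\,r_*(Z)\mid X_S,Y],
\]
and Jensen's inequality completes the proof.
\end{proof}

For $m\in[0,1]^V$, let $\E_m$ denote expectation over independent signs
$x_w$ with means $m_w$. Expand a multilinear polynomial as
$r(z)=\sum_{F\subseteq\mathcal E}\hat r(F)\prod_{f\in F}(z_f-1)$, and
define
\begin{equation}
\label{eq: norm}
 \Lambda_m(F):=\E_m\Bigl[\prod_{f\in F}(1+\tau x_f)\Bigr],\qquad
 \|r\|_m^2:=\sum_{F\subseteq\mathcal E}\hat r(F)^2\,\Lambda_m(F)
 \prod_{f\in F}c_f.
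\end{equation}
When $\prod_{f\in F}(1+\tau x_f)$ is written as a multilinear polynomial
in the vertex signs, all its coefficients are nonnegative. This is the
observation behind the first Griffiths inequality~\cite{Griffiths}, and
both of the next two lemmata use it.

\begin{lemma}
\label{lemma: Ising}
If $m$ is the initial vector of the exploration, then
$\E\bigl[r_*(Z)^2\bigr]\leq\|r_*\|_m^2$.
\end{lemma}

\begin{proof}
For each $e$, there is $\sigma_e\in[-\tau,\tau]$ with
$a_e\leq c_e(1+\sigma_e)$ and $b_e\leq c_e(1-\sigma_e)$. Indeed, this is
trivial if $c_e=0$. Otherwise, \eqref{eq: c} shows that the interval
$[a_e/c_e-1,\,1-b_e/c_e]$ is nonempty, that its left endpoint is at most
$\tau$, and that its right endpoint is at least $-\tau$.

Given $X$, the products $\prod_{f\in F}(Z_f-1)$ are orthogonal. Hence
\[
 \E\bigl[r_*(Z)^2\bigr]
 \leq\sum_F\hat r_*(F)^2\ \E\Bigl[\prod_{f\in F}(1+\sigma_fX_f)\Bigr]
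 \prod_{f\in F}c_f.
\]
Every product of uniform signs has mean $0$ or $1$. Expanding the
product in the last expectation thus shows that it does not decrease when
each $\sigma_f$ is replaced by $\tau$. The result is $\Lambda_0(F)$,
which is at most $\Lambda_m(F)$ by the nonnegativity of the coefficients.
\end{proof}

The following lemma is the main step, and it explains the choice of
$\mu'$ in~\eqref{eq: step}.

\begin{lemma}[One step of the exploration]
\label{lemma: step}
Consider a node with vector $m$ and polynomial $r$. Let $(m^0,r_0)$ and
$(m^1,r_1)$ belong to its closed and open children. Then
\begin{equation}
\label{eq: one step}
 \|r\|_m^2\leq\bar p\,\|r_0\|_{m^0}^2+p\,\|r_1\|_{m^1}^2.
\end{equation}
Consequently, for every $\tau\in(0,1)$,
\begin{equation}
\label{eq: exploration bound}
 J(u,S)\leq\Prob[\text{the exploration succeeds}].
\end{equation}
\end{lemma}

\begin{proof}
Let $e$ be the examined edge and $w$ its inactive endpoint, and use the
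notation in~\eqref{eq: step}. By~\eqref{eq: recursion},
\begin{equation}
\label{eq: expansion}
 r=\bar p\,r_0+p\,r_1+\bar p\,(z_e-1)(r_0-r_1),
\end{equation}
where $r_0$ and $r_1$ do not involve $z_e$. If $c_e=0$, then $p=0$ and
$m^0=m$, and~\eqref{eq: one step} is an equality. Assume that $c_e>0$.

Fix $F\subseteq\mathcal E\setminus\{e\}$, and write $g:=\hat r_0(F)$ and
$h:=\hat r_1(F)$. By the nonnegativity of the coefficients,
\[
 \E_m\Bigl[\prod_{f\in F}(1+\tau x_f)\Bigm|x_w\Bigr]=\alpha+\gamma x_w
 \qquad\text{with }\gamma\geq0.
\]
The vectors $m,m^0,m^1$ differ only at $w$. With
$\Lambda:=\Lambda_m(F)=\alpha+\gamma\mu$, it follows that
\begin{equation}
\label{eq: children}
 \Lambda_{m^0}(F)=\Lambda+\gamma(\mu'-\mu),\qquad
 \Lambda_{m^1}(F)=\Lambda+\gamma(1-\mu).
\end{equation}
Under $\E_m$, the sign at the active endpoint of $e$ is $1$, so
$x_e=x_w$ and
\[
 \Lambda_m(F\cup\{e\})=\E_m[(\alpha+\gamma x_w)(1+\tau x_w)]
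 =\rho\Lambda+\gamma\tau(1-\mu^2).
\]

Omit the common factor $\prod_{f\in F}c_f$. By~\eqref{eq: expansion} and
the identity $c_e\rho\,\bar p^2=p\bar p$, the sets $F$ and $F\cup\{e\}$
together contribute
\begin{align}
 &(\bar pg+ph)^2\Lambda
 +c_e\bar p^2(g-h)^2\bigl[\rho\Lambda+\gamma\tau(1-\mu^2)\bigr]\nonumber\\
 &\qquad=(\bar pg^2+ph^2)\Lambda+\gamma N(g-h)^2,
 \qquad N:=\frac{p\bar p\,\tau(1-\mu^2)}{\rho},
 \label{eq: left}
\end{align}
to the left-hand side of~\eqref{eq: one step}. By~\eqref{eq: children},
the set $F$ contributes
\begin{equation}
\label{eq: right}
 (\bar pg^2+ph^2)\Lambda+\gamma\,(N_0g^2+N_1h^2),\qquad
 N_0:=\bar p(\mu'-\mu),\quad N_1:=p(1-\mu),
\end{equation}
to the right-hand side. Both $N_0$ and $N_1$ are positive. The definition
of $\mu'$ and the identity $p=\omega\bar p$ give
\[
 \frac{N}{N_0}+\frac{N}{N_1}
 =\frac{\bar p\,(1-\tau+\omega\rho)}{\rho}+\frac{\bar p\,\tau(1+\mu)}{\rho}
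 =\bar p\,(1+\omega)=1.
\]
The Cauchy--Schwarz inequality therefore yields
\[
 N(g-h)^2\leq N\left(\frac1{N_0}+\frac1{N_1}\right)(N_0g^2+N_1h^2)
 =N_0g^2+N_1h^2.
\]
Since $\gamma\geq0$, the quantity in~\eqref{eq: left} is at most the one
in~\eqref{eq: right}. Summing over $F$ proves~\eqref{eq: one step}.

At a leaf, $\|r\|_m^2$ is the indicator of success. Induction from the
leaves shows that, at every node, $\|r\|_m^2$ is at most the probability
of success starting from that node. At the root,
Lemmata~\ref{lemma: cut} and~\ref{lemma: Ising} then
give~\eqref{eq: exploration bound}.
\end{proof}

A closed edge at $w$ raises the probability that later edges at $w$ are
open. However, a later edge can activate $w$ only if the earlier ones
were closed. At $\tau=\tau_0$, the second effect compensates for the first.

\begin{lemma}
\label{lemma: paths}
If $\tau=\tau_0$, then the probability that the exploration succeeds is
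at most the right-hand side of~\eqref{eq: general}.
\end{lemma}

\begin{proof}
In the notation of~\eqref{eq: step}, let $\rho':=1+\tau\mu'$. Since
$\tau_0^2=1-\tau_0$,
\[
 \rho'-\rho=\frac{\omega\tau^2(1-\mu^2)}{1-\tau+\omega\rho}\leq\omega.
\]
Together with $\rho\geq1$, this gives
\begin{equation}
\label{eq: compensation}
 \bar p\,\rho'\leq\frac{\rho+\omega}{1+\omega}\leq\rho,\qquad
 p=\frac{c_e\rho}{1+c_e\rho}\leq\frac{c_e}{1+c_e}\,\rho.
\end{equation}

Let $\pi\in\Pi(u,S)$ have vertices $u=w_0,w_1,\ldots,w_\ell$ and edges
$e_1,\ldots,e_\ell$. Let $\mathcal A_\pi$ be the event that $w_i$ is
activated through $e_i$ for every $i\geq1$. If the exploration succeeds,
tracing the activations back from $S$ shows that some $\mathcal A_\pi$
occurs. It thus suffices to prove that
$\Prob[\mathcal A_\pi]\leq\prod_{e\in\pi}c_e/(1+c_e)$.

In each state and for $1\leq i\leq\ell$, set
\[
 H_i:=\begin{cases}
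 \dfrac{c_{e_i}}{1+c_{e_i}}\,(1+\tau m_{w_i}),
 & \text{if $w_i$ is inactive and $e_i$ is unexamined},\\[8pt]
 1, & \text{if $w_i$ has been activated through $e_i$},\\
 0, & \text{otherwise}.
 \end{cases}
\]
Once the second or the third case applies, it applies forever. A step
that examines an edge $e$ with inactive endpoint $w$ can change $H_i$
only if $w_i=w$ and the first case applies. Hence at most one $H_i$
changes. If $e=e_i$, its new conditional mean is $p$, which is at most
$H_i$ by the second inequality in~\eqref{eq: compensation}. If
$e\ne e_i$, its new conditional mean is $H_i\,\bar p\rho'/\rho$, which is
at most $H_i$ by the first.

Therefore $\prod_iH_i$ is a nonnegative supermartingale over a bounded
number of steps. It starts at $\prod_{e\in\pi}c_e/(1+c_e)$, and it ends
at $1$ on $\mathcal A_\pi$. This gives the required bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{proposition: main}]
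Inequality~\eqref{eq: general} follows from~\eqref{eq: exploration bound}
and Lemma~\ref{lemma: paths}. For the choice of $R_e$ in
Lemma~\ref{lemma: reference}, we have $c_e=k_eI_e/(1-I_e)$, and so
\[
 \frac{c_e}{1+c_e}=\frac{k_eI_e}{1+(k_e-1)I_e}\leq k_eI_e.
\]
This proves Item~1. Item~2 follows because $\tau_0(1+\tau_0)=1$, so that
$k_e=1$ whenever $|\theta_e|\leq\tau_0$.
\end{proof}

\subsection{Attainability of the upper bound}
\label{subsection: attainability}

The assertions about trees below are standard (compare~\cite{EKPS}). We
include their short proofs, which do not require symmetric channels.

\begin{proposition}
\label{proposition: attainability}
\begin{enumerate}
\item If $G$ is a tree and $S=\{v\}$, then~\eqref{eq: subadditivity} is an
equality. In this case~\eqref{eq: ordered} is an equality for Bernoulli
pairs whose ordered chi-squared divergences are $A_e$ and $B_e$.

\item Let $d\geq2$, suppose that all edges carry the same channel, with
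information $I$ and skewness $|\theta|\leq\tau_0$, and set
$\lambda:=(d-1)I$. If $\lambda<1$, then
\[
 J(u,S)\leq\frac{d}{d-1}\cdot\frac{\lambda^\ell}{1-\lambda}
\]
on every graph of maximum degree at most $d$, whenever $S$ is at distance
at least $\ell\geq1$ from $u$. If $\lambda>1$, then
$J(u,S)\geq1-1/\lambda$ for the root $u$ and the set $S$ of leaves of the
complete $(d-1)$-ary tree of any depth $\ell\geq1$.
\end{enumerate}
\end{proposition}

\begin{proof}
On a tree, the pairs $(X_e,Y_e)$ are independent. Hence
$\E[X_uX_v\mid Y]=\prod_{e\in\pi}t_e(Y_e)$, where $\pi$ is the unique path
from $u$ to $v$, and $J(u,v)=\prod_{e\in\pi}I_e$. Bernoulli pairs with any
prescribed positive values of the two divergences exist
by~\cite{Sason}, and~\eqref{eq: Bernoulli} completes Item~1.

A graph of maximum degree at most $d$ has at most $d(d-1)^{j-1}$ paths of
length $j$ from $u$. Summing over $j\geq\ell$
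in~\eqref{eq: subadditivity} gives the upper bound in Item~2.

For the lower bound, let $\pi_s$ be the path from $u$ to the leaf $s$, and
set $W:=\sum_{s\in S}X_s\prod_{e\in\pi_s}t_e(Y_e)$. The variables
$\xi_e:=X_et_e(Y_e)$ are independent, with $\E[\xi_e]=\E[\xi_e^2]=I$, and
$X_uW=\sum_s\prod_{e\in\pi_s}\xi_e$. At most $(d-1)^{2\ell-j}$ ordered
pairs of these paths share exactly $j$ edges. Therefore
\[
 \E[X_uW]=\lambda^\ell,\qquad
 \E[W^2]\leq\sum_{j=0}^{\ell}\lambda^{2\ell-j}
 \leq\frac{\lambda^{2\ell}}{1-1/\lambda}.
\]
Since $W$ is a function of $(X_S,Y)$, the Cauchy--Schwarz inequality gives
$J(u,S)\geq\E[X_uW]^2/\E[W^2]$.
\end{proof}

\subsection{Weak channels of arbitrary skewness}
\label{subsection: weak}

Inequality~\eqref{eq: exploration bound} holds for every $\tau\in(0,1)$.
A value close to $1$ makes the cost of skewness small for as long as the
active set remains small.

\begin{proposition}
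\label{proposition: weak}
Suppose that $G$ has no parallel edges and that $I_e\leq\delta$ for all
$e$, where $0<\delta\leq\frac12$. Let $\varepsilon\in(0,1]$, and let
$\mathcal C$ be the cluster of $u$ when each edge is retained
independently with probability $(1+\varepsilon)I_e$. Then, for channels of
any skewness,
\[
 J(u,S)\leq\Prob\left[\mathcal C\cap S\ne\emptyset\ \text{ or }\
 |\mathcal C|>\frac{\varepsilon^2}{16\delta}\right].
\]
\end{proposition}

\begin{proof}
Take $R_e$ from Lemma~\ref{lemma: reference}, and define $\tau$ by
$2/(1+\tau)=1+\varepsilon/3$. Then $1-\tau\geq\varepsilon/2$. With
$v_e:=I_e/(1-I_e)\leq2\delta$, \eqref{eq: reference} and~\eqref{eq: c}
give $c_e\leq2v_e/(1+\tau)$. In every step, therefore,
$\omega\leq c_e(1+\tau)\leq4\delta$, and a closed edge at $w$ increases
$1+\tau m_w$ by at most $\omega/(1-\tau)\leq8\delta/\varepsilon$.

Let $K:=\varepsilon^2/(16\delta)$. Since there are no parallel edges, at
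most $|T|$ edges have been examined at any inactive vertex. While
$|T|\leq K$, it follows that $\rho\leq1+\varepsilon/2$, and so
\[
 \omega\leq(1+\varepsilon/3)(1+\varepsilon/2)\,v_e\leq(1+\varepsilon)v_e,
 \qquad p\leq(1+\varepsilon)I_e.
\]
Let $(U_e)$ be independent and uniform on $[0,1]$. Declare an examined
edge open if $U_e\leq p$, and retain $e$ if $U_e\leq(1+\varepsilon)I_e$.
Each edge is examined at most once, so this is a coupling of the two
processes. The inclusion $T\subseteq\mathcal C$ holds up to and including
the first time that $|T|>K$. Success thus implies that $\mathcal C$ meets
$S$ or that $|\mathcal C|>K$, and~\eqref{eq: exploration bound} completes
the proof.
\end{proof}

\section{Community Detection with Arbitrary Connection Probabilities}
\label{section: block model}

Let $n$ individuals receive independent uniform labels in $\{-1,1\}$.
Each pair $e$ is linked independently, with probability $p_e$ if its
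labels agree and with probability $q_e$ if they differ. The parameters
$p_e,q_e\in(0,1)$ are known and otherwise arbitrary. They may depend, for
example, on positions in space or on weights of the individuals. This is
the model of Section~\ref{section: introduction} on the complete graph,
with $I_e$ and $\theta_e$ given by~\eqref{eq: Bernoulli}. The condition
$|\theta_e|\leq\tau_0$ becomes
\begin{equation}
\label{eq: block condition}
 \sqrt5-2\leq\frac{p_e(1-p_e)}{q_e(1-q_e)}\leq\sqrt5+2.
\end{equation}
The quality of an estimator $\hat X(Y)\in[-1,1]^n$ is measured by its
\emph{overlap} $\mathcal O:=\frac1n\sum_w\hat X_wX_w$.

\begin{proposition}
\label{proposition: block model}
The following bounds hold for every $n$ and every estimator.
\begin{enumerate}
\item Let $\mathbf K$ be the symmetric $n\times n$ matrix with zero
diagonal and off-diagonal entries $k_eI_e$, where $k_e=1$ for each pair
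that satisfies~\eqref{eq: block condition}. If the spectral radius
$\lambda$ of $\mathbf K$ is less than $1$, then
\[
 \E[\mathcal O^2]\leq\frac1{\sqrt{(1-\lambda)n}}.
\]

\item Let $\varepsilon,\delta\in(0,\frac12]$. Suppose that
$I_e\leq\delta$ for every pair $e$ and that
$\sum_{e\ni w}I_e\leq1-2\varepsilon$ for every $w$. Then, whether or
not~\eqref{eq: block condition} holds,
\[
 \E[\mathcal O^2]\leq\left[\frac1{\varepsilon n}
 +2\exp\left(-\frac{\varepsilon^4}{32\delta}\right)\right]^{1/2}.
\]
\end{enumerate}
\end{proposition}

\begin{remark}[Sharpness of the threshold]
{\em For $p_e=a/n$ and $q_e=b/n$, the row sums and the spectral radius of
the matrix $(I_e)$ tend to $(a-b)^2/(2(a+b))$. If this limit is below $1$,
Item~2 recovers the impossibility result of~\cite{MNS} in the strictly
subcritical case. If it is above $1$, a nonvanishing overlap is
achievable~\cite{Massoulie,MNS2}. The limit can be arbitrarily close to
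$1$ with $a/b=2$, so the threshold $1$ cannot be raised in either item,
even under~\eqref{eq: block condition}. Item~1 makes no assumption of
homogeneity or sparsity, and the observed graph need not be locally
tree-like.}
\end{remark}

\begin{proof}[Proof of Proposition~\ref{proposition: block model}]
Set $J(u,u):=1$. Conditioning on $Y$ and applying the Cauchy--Schwarz
inequality gives
\begin{equation}
\label{eq: overlap}
 \E[\mathcal O^2]
 =\frac1{n^2}\sum_{u,v}\E\bigl[\hat X_u\hat X_v\,\E[X_uX_v\mid Y]\bigr]
 \leq\Bigl(\frac1{n^2}\sum_{u,v}J(u,v)\Bigr)^{1/2}.
\end{equation}
Every path is a walk, so~\eqref{eq: main} implies
\[
 \sum_{u,v}J(u,v)\leq\sum_{j\geq0}\mathbf 1^{\mathsf T}\mathbf K^j\mathbf 1
 \leq\frac n{1-\lambda}.
\]
This proves Item~1.

For Item~2, consider the percolation in
Proposition~\ref{proposition: weak}. At each vertex, the expected number
of retained edges is at most
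$(1+\varepsilon)(1-2\varepsilon)\leq\nu:=1-\varepsilon$. Counting walks
gives $\E|\mathcal C|\leq1/\varepsilon$. Now reveal $\mathcal C$ by
processing one vertex at a time. Given the past, the moment generating
function of the number of new neighbors found at a vertex is at most
$\exp(\nu(\mathrm e^s-1))$ for $s\geq0$. If $|\mathcal C|>j$ for an
integer $j$, then the first $j$ processed vertices have at least $j$ new
neighbors in total. The Chernoff bound with $\mathrm e^s=1/\nu$ yields
\[
 \Prob[|\mathcal C|>j]\leq(\nu\,\mathrm e^{1-\nu})^j
 \leq\exp(-\varepsilon^2j/2).
\]
For $j=\lfloor\varepsilon^2/(16\delta)\rfloor$, the right-hand side is at
most $2\exp(-\varepsilon^4/(32\delta))$. By
Proposition~\ref{proposition: weak},
\[
 \sum_vJ(u,v)\leq\frac1\varepsilon
 +2n\exp\left(-\frac{\varepsilon^4}{32\delta}\right)
\]
for every $u$. Substitution into~\eqref{eq: overlap} proves Item~2.
\end{proof}

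\end{document}
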